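# ROUTE PERMUTATION IN PROBABILITY FLOW: WHY A DECODABLE CLASS NEED NOT BE THE GENERATED CLASS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a deterministic diffusion sampler must return the class, or route, that can already be read from its noisy state. We consider probability flow with the exact score, isotropic Gaussian noise and compactly supported data, started from a noised data point. For every joint law on $K$ routes with equal marginals, we construct a prior on $\{\pm1\}^d$ whose route is decodable with error $O_K(1/\sqrt{\log d})$, while the clean and generated routes follow that joint law to the same accuracy. In particular, the sampler can exchange two almost perfectly decodable classes. We prove that this decoding rate is optimal. Over priors with at most $n\ge2$ atoms in $\mathbb R^d$ and Bayes error at most $\varepsilon<1/2$, the largest probability of a route change is, up to absolute constants,
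$$\min\Big\{1,\ \varepsilon\sqrt{\log(2+\min\{d,\log n\})}\Big\}.$$
For the reverse stochastic sampler it is at most $2\varepsilon$.

## 1 Introduction

A noisy image often reveals its class long before denoising ends. Suppose that an optimal observer can tell noisy cats from noisy dogs with 99% accuracy. The exact reverse stochastic differential equation (SDE) samples the posterior, so it keeps the class at least 98% of the time. Probability flow has the same marginals as this SDE, but its endpoint is not a posterior sample. Could it turn almost every cat into a dog?

*Tropical Diffusion Dynamics* (Anonymous, 2027), cited below as TDD, leads to this question. Its Theorem 23 bounds the error of decoding a route from the noisy state, and its authors caution that the bound does not by itself cover a deterministic endpoint. For that endpoint, their Theorem 4 gives conservation of each route's mass. We determine how much decodability can add to mass conservation.

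The answer comes from two ways of accumulating small motions. Adding $N$ independent perturbations of size $1/N$ blurs a feature by only $N^{-1/2}$. A deterministic flow with the same marginals can align all $N$ motions and move the feature by a constant. We arrange such perturbations in sequence, under ordinary isotropic noise, in dimension $e^{O(N)}$. Conversely, in dimension $d$ only $O(\log d)$ stages can accumulate in this way.

The paper makes three contributions.

1. **We realize every mass-preserving route change.** Any coupling of clean and generated routes with equal marginals can be approached while the Bayes error tends to zero (Theorem 2).
2. **We bound route changes by decoding error.** For every compactly supported prior, the loss is at most the square root of the logarithm of an intrinsic dimension. No separation or density assumption is needed (Theorem 1).
3. **We determine the worst case.** The two bounds match jointly in dimension, number of atoms and Bayes error (Corollary 3).

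## 2 Related Work

**Speciation and critical windows.** Biroli et al. (2024) study when reverse trajectories commit to a class. For mixtures of strongly log-concave laws, Li & Chen (2024) prove that noising followed by the reverse SDE preserves a sub-mixture that remains distinguishable from the other components. We run this experiment with the deterministic sampler of Song et al. (2021) and arbitrary compactly supported classes.

**Terminal cells of deterministic flows.** The closest work besides TDD is Bozorgnia (2026). It proves that class confidence persists along the reverse SDE and that flow basins carry the class masses. It also compares basins with Bayes and optimal-transport cells for two and three atoms. Pierret et al. (2026) exhibit nonconvex terminal cells. Theis et al. (2022) show that, for smooth densities with finite Fisher information, the flow halves the squared error of posterior sampling as noise vanishes. Our object is the largest possible disagreement between Bayes cells and terminal cells at positive noise.

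**Noncommutativity and amplification.** Tanana (2017) uses noncommuting Gaussian covariances to separate the heat-flow map of Kim & Milman (2012) from optimal transport. Turning a vector through many nearly lossless steps is familiar from repeated quantum measurement (Aharonov & Vardi, 1980). Our channels alternate parity and repetition, the operations behind polar codes (Arıkan, 2009), in the manner of recursive amplification (Valiant, 1984). Encoding a Gaussian observation by many weakly biased bits is an instance of local asymptotic normality (Le Cam, 1986). The additional task here is to control these statistics along probability-flow trajectories.

## 3 Decodable Routes and Terminal Routes

We first show what decodability guarantees. Appendix A lists the standard facts we use, and Appendix B contains all proofs.

### 3.1 One noisy state determines two labels

Let $X\sim\Pi_0$ have compact support $\mathcal S\subset\mathbb R^d$, and let $R:\mathcal S\to[K]$ be a Borel route map. Put $Y_q=X+B_q$, where $B$ is an independent standard Brownian motion, and let $p_q$ be the density of $Y_q$. The route posterior, and the Bayes error at a fixed variance $Q>0$, are
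$$W_{q,a}(y)=\mathbb P(R(X)=a\mid Y_q=y),\qquad \varepsilon_Q=\mathbb E\big[1-\max_aW_{Q,a}(Y_Q)\big].$$
Probability flow runs from $Q$ down to zero:
$$\dot y_q=-\tfrac12\nabla\log p_q(y_q),\qquad y_Q=Y_Q,\qquad T=\lim_{q\downarrow0}y_q. \tag{1}$$
Then $y_q\sim p_q$ and $T\sim\Pi_0$. Both the Bayes label and the terminal label $R(T)$ are functions of $Y_Q$. If $T$ were replaced by a posterior sample, the route would change with probability $1-\mathbb E|W_Q|^2\le2\varepsilon_Q$.

### 3.2 Secant directions limit route changes

For $Z\sim\mathcal N(0,I_d)$, define the secant seminorm and secant dimension by
$$|z|_{\mathcal S}=\sup_{x\ne x'\in\mathcal S}\frac{|\langle z,x-x'\rangle|}{|x-x'|},\qquad D=4\log\mathbb E\exp\big(|Z|_{\mathcal S}^2/4\big),$$
with $D=0$ for a single atom. Since $\mathbb Ee^{Z_1^2/4}=\sqrt2$, we have $D\le2d$, and $D\le8\log n$ for a prior with $n$ atoms.

**Theorem 1 (Decodability controls the terminal route).** *There is an absolute constant $C$ such that, for every compactly supported prior, finite route partition and $Q>0$,*
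$$\mathbb P\{R(T)\ne R(X)\}\le C\varepsilon_Q\sqrt{\log(2+D)}.$$

Every population bound on decoding error, including that of TDD's Theorem 23, therefore transfers to the deterministic endpoint at this cost. The proof cuts $[0,Q]$ into intervals whose lengths halve toward $Q$. The squared motions of the posterior over these intervals sum to $O(\varepsilon_Q)$. After about $\log D$ halvings, the entire remaining interval costs only $O(\varepsilon_Q)$.

## 4 Prescribed Route Changes

### 4.1 Equal marginals are the only limiting constraint

**Theorem 2 (Every balanced coupling occurs).** *Let $K\ge2$, and let $\Gamma$ be a probability law on $[K]^2$ with equal marginals. For every $d\ge2$ there are a prior on $\{\pm1\}^d$ and a route map such that, with $Q=1$,*
$$\varepsilon_Q\le\frac{C_K}{\sqrt{\log d}},\qquad d_{\rm TV}\big(\mathcal L(R(X),R(T)),\Gamma\big)\le\frac{C_K}{\sqrt{\log d}}.$$
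*The constant depends only on $K$.*

For example, the flow can apply any permutation to $K$ asymptotically equiprobable routes. The decoding rate is optimal for every $\Gamma$ with off-diagonal mass $\gamma>0$. Indeed, by Theorem 1, realizing $\Gamma$ within $\gamma/2$ forces $\varepsilon_Q\ge c\gamma/\sqrt{\log d}$.

The change also leaves almost no trace in the route-information tensor $\mathcal I_R$ of TDD. Their Corollary 9 gives $\frac12\int_0^1\mathbb E\operatorname{tr}\mathcal I_R\,dq=H(R(X)\mid Y_1)$, which tends to zero here by Fano's inequality.

**Corollary 3 (The worst-case law).** *Let $d\ge1$, $2\le n\le\infty$ and $0<\varepsilon<1/2$. Take the supremum over priors on $\mathbb R^d$ with at most $n$ atoms, route maps, and $Q$ with $\varepsilon_Q\le\varepsilon$, where $n=\infty$ allows all compactly supported priors. Up to absolute constants,*
$$\sup\mathbb P\{R(T)\ne R(X)\}\asymp\min\Big\{1,\ \varepsilon\sqrt{\log(2+\min\{d,\log n\})}\Big\}.$$
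*Two routes suffice for the lower bound.*

### 4.2 Isotropic noise can erase features in sequence

A *bit channel* is a pair $(b,X)$, with $b$ uniform on $\{\pm1\}$ and $X\in\{\pm1\}^{d_0}$, such that $(-b,\iota X)$ has the same law as $(b,X)$ for some diagonal sign matrix $\iota$. Put $w_q(y)=\mathbb E[b\mid Y_q=y]$, assumed not identically zero, and let $L=\Delta+\nabla\log p_q\cdot\nabla$. Define its strength, rate, defect and relative defect by
$$a=\mathbb Ew^2,\qquad \kappa=\frac{\mathbb E|\nabla w|^2}{a}=-\frac{\dot a}{a},\qquad \mathsf e=Lw+\kappa w,\qquad \theta=\frac{\|\mathsf e\|_2}{\kappa\sqrt a}.$$
All four depend on $q$. When $\theta$ is small, the channel's own probability flow nearly just rescales $w$.

**Proposition 4 (Sequential channels).** *For all large $N$ there are bit channels $1,\dots,N$, each of dimension at most $e^{CN}$ and with $a_k(1)\ge e^{-CN}$, whose functions $h_k(q)=a_k(1)/a_k(q)$ satisfy, on $(0,1]$,*
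$$h_k(0+)\le e^{-6N},\qquad h_{k+1}\le\max\{h_k^3,e^{-6N}\}, \tag{2}$$
$$\int_0^1\theta_k\kappa_k\min\{1,2^{N+1}\sqrt{h_k}\}\,dq\le N^{-2}. \tag{3}$$

The function $h_k$ increases to $h_k(1)=1$ and will be the effective noise variance of feature $k$. By (2), the features become noisy one after another. The singly exponential dimension is what makes Theorem 2 sharp.

### 4.3 Sequential noise rotates a decodable feature

For $U\in\mathbb R^3$, let $U^\flat$ denote its first two coordinates. Fix linearly independent unit vectors $\mathbf n_1,\mathbf n_2\in\mathbb R^2$, and put $O=(I-2\mathbf n_2\mathbf n_2^\top)(I-2\mathbf n_1\mathbf n_1^\top)$. Let $N$ be large and even.

**Lemma 5 (Rotation by weak noise).** *There are $\omega_1,\omega_2\in[2\pi/N,20\pi/N]$ with the following property. Put $u_k=\omega_1\mathbf n_1$ for $k\le N/2$ and $u_k=\omega_2\mathbf n_2$ otherwise, and set*
$$v_k=(u_k,2^k),\qquad A(q)=I+\sum_kh_k(q)v_kv_k^\top.$$
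*Every solution of $\dot U=\frac12\dot AA^{-1}U+\zeta$ on $(0,1]$ that extends continuously to zero satisfies*
$$|U^\flat(1)-OU^\flat(0)|\le\frac CN|U(0)|+2\int_0^1|A^{-1/2}\zeta|\,dq.$$

With $\zeta=0$, this is probability flow for a standard Gaussian under noise covariance $A-I$. The first two coordinates receive noise of variance $O(1/N)$, yet they rotate through a fixed angle. The next lemma reproduces this behavior under isotropic noise.

**Lemma 6 (Isotropic realization).** *There are a prior on $\{\pm1\}^d$ with $d\le e^{CN}$, generated from a latent Gaussian vector $x$, and statistics $U_0^\flat,U_1^\flat$ with the following properties. Here $Q=1$, and $C$ may depend on $\mathbf n_1,\mathbf n_2$.*

*(i) Given $x$, both $U_0^\flat(X)$ and $U_1^\flat(Y_1)$ have mean $\bar V(x)$ and total variance at most $C/N$. There is a standard Gaussian $V(x)\in\mathbb R^2$ with $\|\bar V-V\|_2\le1/N$.*

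*(ii) $\|U_1^\flat(Y_1)-OU_0^\flat(T)\|_2\le C/N$.*

Theorem 2 follows by assigning routes to angular sectors of this planar feature.

## 5 Conclusion

Decodability constrains the route of exact probability flow, with a worst-case loss of order $\sqrt{\log d}$, or $\sqrt{\log\log n}$ for $n$ atoms. Once the Bayes error reaches the reciprocal scale, every mass-preserving change among a fixed number of routes can be approximated. The examples are worst-case priors with large constants, and we make no claim about learned scores or natural images. They limit what follows from decoding error alone. They do not exclude stronger bounds that use a geometric margin.

# Appendix

## A Notation and Standard Facts

We write $\|\cdot\|_r$ for the $L^r$ norm. Functions of the noisy state are integrated against $p_q$, so their norms are the same at $Y_q$ and at $y_q$.

**Gaussian posterior calculus.** Let $m_q$ and $\Sigma_q$ be the posterior mean and covariance of $X$. Tweedie's identities give
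$$\nabla\log p_q=(m_q-y)/q,\qquad \nabla^2\log p_q=\Sigma_q/q^2-I/q\succeq-I/q. \tag{4}$$
The field in (1) is thus globally Lipschitz at positive noise, and the heat equation gives $y_q\sim p_q$. Since $\|\dot y_q\|_2\le\frac12\sqrt{d/q}$, the limit $T$ exists almost surely and in $L^2$.

For bounded $f$, put $w_q(y)=\mathbb E[f(X)\mid Y_q=y]$. Both $p_q$ and $w_qp_q$ solve the heat equation. This and differentiation of Bayes' formula give
$$\frac{d}{dq}w_q(y_q)=\tfrac12Lw_q(y_q),\qquad \frac d{dq}\mathbb Ew_q^2=-\mathbb E|\nabla w_q|^2, \tag{5}$$
$$\nabla w_q=q^{-1}\operatorname{Cov}(f,X\mid y),\qquad Lw_q=q^{-2}\,\mathbb E\big[(f-w_q)\langle X-m_q,X-y\rangle\mid y\big]. \tag{6}$$
Moreover, $w_q(y_q)\to f(T)$ in $L^2$ as $q\downarrow0$. For Lipschitz $f$ this follows from $\|w_q-f\|_2\le\operatorname{Lip}(f)\sqrt{qd}$. The general case follows by density and contractivity of conditional expectation.

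Integration by parts gives $\mathbb E[gLh]=-\mathbb E[\nabla g\cdot\nabla h]$ and the Bochner identity
$$\|Lg\|_2^2=\mathbb E|\nabla^2g|^2-\mathbb E\langle\nabla g,\nabla^2\log p_q\,\nabla g\rangle. \tag{7}$$
Every use below is justified because posterior expectations have bounded derivatives at positive noise and $p_q$ has Gaussian tails.

**Two inequalities.** The Gaussian logarithmic Sobolev inequality (Gross, 1975), combined with the variational formula for entropy, states that for bounded Lipschitz $H$ and $\Phi\ge0$,
$$\mathbb E[H(Z)^2\Phi(Z)]\le2\,\mathbb E|\nabla H(Z)|^2+\mathbb EH(Z)^2\,\log\mathbb Ee^{\Phi(Z)}. \tag{8}$$
Rosenthal's inequality (Rosenthal, 1970) states that for independent copies $\xi_1,\dots,\xi_M$ of $\xi$ and $r\ge2$,
$$\Big\|\sum_j\xi_j\Big\|_r\le M|\mathbb E\xi|+C_r\big(M^{1/2}\|\xi\|_2+M^{1/r}\|\xi\|_r\big). \tag{9}$$

## B Proofs

### B.1 Motion of the route posterior

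Put $\mathsf W_q=W_q(y_q)$, and let $\mathsf W_0$ be the simplex vertex indexed by $R(T)$. Put $\mu(q)=1-\mathbb E|\mathsf W_q|^2$. Then $\mu(0)=0$, $\mu'=\sum_a\mathbb E|\nabla W_{q,a}|^2$ and $\mu(Q)\le2\varepsilon_Q$.

**Lemma 7 (Long steps).** *For $0\le q<s\le Q$,*
$$\|\mathsf W_s-\mathsf W_q\|_2\le\sqrt{\mu(s)-\mu(q)}+\tfrac32\sqrt{(s-q)\mu'(s)}.$$

*Proof.* By continuity assume $q>0$. Let $g_r(y)=\mathbb EW_s(y+B_{s-r})$ for $r\in[q,s]$. Then $\partial_rg_r=-\frac12\Delta g_r$, so $\frac d{dr}g_r(y_r)=-\frac12Lg_r(y_r)$.

The energy $\mathcal E(r)=\mathbb E|\nabla g_r(Y_r)|^2$ satisfies $\mathcal E'=\mathbb E|\nabla^2g_r|^2\ge0$ by Itô's formula, and $\mathcal E(s)=\mu'(s)$. By (4) and (7), $\|Lg_r\|_2^2\le\mathcal E'(r)+\mathcal E(s)/r$. Hence
$$\|\mathsf W_s-g_q(y_q)\|_2\le\tfrac12\int_q^s\Big(\sqrt{\mathcal E'(r)}+\sqrt{\mathcal E(s)/r}\Big)dr\le\tfrac32\sqrt{(s-q)\mu'(s)}.$$
Finally, $g_q(Y_q)=\mathbb E[W_s(Y_s)\mid Y_q]$ and $W_s(Y_s)=\mathbb E[W_q(Y_q)\mid Y_s]$. Therefore
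$$\|g_q-W_q\|_2^2\le\mathbb E|W_s(Y_s)-W_q(Y_q)|^2=\mu(s)-\mu(q).\qquad\square$$

**Lemma 8 (Short steps).** *With $\varphi_a=W_{q,a}(1-W_{q,a})$,*
$$\sum_a\mathbb E\big[\varphi_a^2\,|LW_{q,a}|\big]\le16\mu'(q)+2D\mu(q)/q.$$

*Proof.* Given $Y_q=y$, let $X'$ be an independent posterior copy of $X$. Put $Z=(y-X)/\sqrt q$ and $Z'=(y-X')/\sqrt q$. The vector $Z-Z'$ is zero or parallel to a secant, so $|Z-Z'|=|Z-Z'|_{\mathcal S}$ and
$$q^{-1}|\langle X-X',X-y\rangle|=|\langle Z-Z',Z\rangle|\le(|Z|_{\mathcal S}+|Z'|_{\mathcal S})|Z|_{\mathcal S}.$$
By (6), $|LW_{q,a}|\le\frac2q\mathbb E[|Z|_{\mathcal S}^2\mid y]$. Conditionally on $X$, apply (8) with $H(z)=\varphi_a(X+\sqrt q\,z)$ and $\Phi(z)=|z|^2_{\mathcal S}/4$. This gives
$$\mathbb E[\varphi_a^2|Z|_{\mathcal S}^2]\le8q\,\mathbb E|\nabla\varphi_a|^2+D\,\mathbb E\varphi_a^2.$$
Sum over $a$, using $|\nabla\varphi_a|\le|\nabla W_{q,a}|$ and $\sum_a\varphi_a^2\le1-|W_q|^2$. $\square$

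*Proof of Theorem 1.* Put $q_k=Q(1-2^{-k})$, $J=\lceil\log_2(2+D)\rceil$ and $\Delta_k=\mathsf W_{q_{k+1}}-\mathsf W_{q_k}$. Choose $s\in(q_{k+1},q_{k+2})$ at which $\mu'$ equals its average over that interval. Since $s-q_k\le3(q_{k+2}-q_{k+1})$, Lemma 7 for $(q_k,s)$ and $(q_{k+1},s)$ gives
$$\|\Delta_k\|_2^2\le C\big(\mu(q_{k+2})-\mu(q_k)\big).$$
Thus $\sum_k\|\Delta_k\|_2^2\le C\mu(Q)$.

Let $\psi(t)=30\int_0^tu^2(1-u)^2du$. For points $w$ and $w+\Delta$ of the simplex, Taylor's formula and Cauchy–Schwarz give
$$\sum_a|\psi(w_a+\Delta_a)-\psi(w_a)|\le C\big(\sqrt{1-|w|^2}\,|\Delta|+|\Delta|^2\big).$$
Summing over $k<J$ and applying Cauchy–Schwarz again,
$$\sum_a\mathbb E|\psi(\mathsf W_{q_J,a})-\psi(\mathsf W_{0,a})|\le C\sqrt J\,\mu(Q).$$
For the remaining interval, (5), Lemma 8 and $D\log(Q/q_J)\le2$ give
$$\sum_a\mathbb E|\psi(\mathsf W_{Q,a})-\psi(\mathsf W_{q_J,a})|\le15\int_{q_J}^Q\Big(16\mu'+\frac{2D\mu}q\Big)dq\le C\mu(Q).$$
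If $a=R(T)$ is not the Bayes label, then $\mathsf W_{Q,a}\le\frac12$, so $\psi(\mathsf W_{0,a})-\psi(\mathsf W_{Q,a})\ge\frac12$. This event therefore has probability at most $C\sqrt J\varepsilon_Q$. The Bayes label differs from $R(X)$ with probability $\varepsilon_Q$. $\square$

### B.2 One round doubles the rate

In a bit channel, $p_q$ is even under $\iota$, while $w$ and $\mathsf e$ are odd. Given $b$, the noisy state has density $(1+bw)p_q$. Also $\mathbb E[\mathsf ew]=0$, so $\kappa$ minimizes $t\mapsto\|Lw+tw\|_2$. We track one more parameter,
$$\chi=\big\|\big(w^2/a+|\nabla w|^2/(\kappa a)\big)^{1/2}\big\|_6\ge1.$$

The *parity* of $\nu$ independent copies multiplies their bits and concatenates their outputs. Its posterior mean is $\prod_iw_i$. Its defect is the orthogonal sum $\sum_i\mathsf e_i\prod_{j\ne i}w_j$. Its strength, rate and relative defect are therefore
$$(a^\nu,\ \nu\kappa,\ \theta/\sqrt\nu). \tag{10}$$

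A *round of width $M$* first takes the parity of two copies and flips its bit with probability $3/8$. The resulting channel has posterior mean $u=\frac14w\otimes w$. The round then draws one uniform bit and concatenates $M$ conditionally independent outputs of that channel. The result is a bit channel of dimension $2Md_0$, whose parameters we mark with primes.

**Lemma 9 (Rate doubling).** *There are absolute constants $s_0,C_0,\chi_0>0$ such that, at any $q$ where $M\ge\chi^8$ and $s=Ma^2/16\le s_0$,*
$$\Big|\frac{a'}s-1\Big|\le C_0s,\qquad\Big|\frac{\kappa'}{2\kappa}-1\Big|\le C_0s,\qquad\chi'\le\chi_0,\qquad\theta'\le\tfrac45\theta+C_0s.$$

*Proof.* Mark the parameters of $u$ with bars. Then $\bar a=s/M$, $\bar\kappa=2\kappa$ and $\bar\theta=\theta/\sqrt2$. The product rule gives $\bar\chi\le\chi^2$. Thus $\bar\chi^4\le M$ and $\bar a\bar\chi^4\le s$.

Put $z=\operatorname{artanh}u$ and $\Lambda=\sum_{j\le M}z_j$, where the subscript denotes evaluation on block $j$. Bayes' rule gives
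$$w'=\tanh\Lambda,\qquad p'=\cosh\Lambda\prod_j\frac{\bar p_j}{\cosh z_j}.$$
Expectations of even functions can be computed given $b=1$. The blocks are then independent with density $(1+u)\bar p$. Under this density an even function keeps its expectation, and an odd function $\phi$ has mean $\int u\phi\,\bar p$. Consequently, for odd $\phi$,
$$M\|\phi\|_2^2\le\Big\|\sum_j\phi_j\Big\|_2^2\le(1+s)M\|\phi\|_2^2. \tag{11}$$

Since $|u|\le\frac14$, we have $z=u+O(|u|^3)$ and $\nabla z=\nabla u/(1-u^2)$. With (11) and $\bar a\bar\chi^4\le s$, this gives
$$\mathbb E\Lambda^2=s(1+O(s)),\qquad\mathbb E|\nabla\Lambda|^2=\bar\kappa s(1+O(s)).$$
Applying (9) to $z_j$ and to $|\nabla z_j|^2$, with $\bar\chi^4\le M$, gives
$$\|\Lambda\|_6\le C\sqrt s,\qquad\big\||\nabla\Lambda|^2\big\|_3\le C\bar\kappa s. \tag{12}$$
The first three claims follow from $|w'-\Lambda|\le|\Lambda|^3$, $\nabla w'=(1-w'^2)\nabla\Lambda$ and Hölder's inequality.

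For the last claim, use $\nabla_j\log p'=\nabla\log\bar p_j+(w'-u_j)\nabla z_j$. The chain rule gives
$$L'w'=(1-w'^2)\Big(-\bar\kappa\Lambda+\sum_j\phi_j-w'|\nabla\Lambda|^2\Big),$$
where
$$\phi=\bar Lz-u|\nabla z|^2+\bar\kappa z=\frac{\bar{\mathsf e}}{1-u^2}+\bar\kappa\Big(z-\frac u{1-u^2}\Big)+u|\nabla z|^2.$$
This function is odd, and $\|\phi\|_2\le\bar\kappa\sqrt{\bar a}\,(\frac{16}{15}\bar\theta+C\bar a\bar\chi^3)$. Also $|w'-(1-w'^2)\Lambda|\le2|\Lambda|^3$. Hence (11) and (12) yield
$$\|\mathsf e'\|_2\le\|L'w'+\bar\kappa w'\|_2\le\bar\kappa\sqrt s\,\big(\tfrac{16}{15}\sqrt{1+s}\,\bar\theta+Cs\big).$$
Divide by $\kappa'\sqrt{a'}$ and use $16/(15\sqrt2)<4/5$. $\square$

### B.3 Construction of the sequential channels

Every bit channel of dimension $d_0$ satisfies, uniformly for $0<q\le1$,
$$\|Lw\|_2+\big\||\nabla w|^2\big\|_2\le Cd_0. \tag{13}$$
Indeed, $\|X-m_q\|_4\le2\|X-\operatorname{sign}Y_q\|_4\le4\sqrt{d_0}\,e^{-1/(8q)}$ and $\|X-Y_q\|_4\le C\sqrt{d_0}$. Now apply (6).

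*Proof of Proposition 4.* **A chain of rounds.** Start from the one-dimensional channel with $w=\epsilon\tanh(y/q)$. Its parameters $\kappa,\theta,\chi$ do not depend on $\epsilon$ and are continuous on $[\frac12,1]$. Enlarge $\chi_0$ to bound $\chi$ there. Fix a large absolute constant $t_0$, and choose $\epsilon$ so that $a(1)=e^{-t_0}$.

Consider any sequence with $t_j\le t_{j+1}\le1.05\,t_j$. In this step, the subscript $j$ denotes the channel after $j$ rounds. Use width $M_j=\lceil16e^{-t_{j+1}}/a_j(1)^2\rceil$, and put
$$\ell_j(q)=\log\frac{a_j(q)}{a_j(1)}=\int_q^1\kappa_j,\qquad I_j=\{q\in[\tfrac12,1]:\ell_j(q)\le t_j/4\}.$$
Each $I_j$ is a closed interval ending at $1$.

We claim that $a_j(1)e^{t_j}\in[\frac12,2]$ and that $\chi_j\le\chi_0$ on $I_j$. Assume this for $j$. For large $t_0$ we have $\chi_0^8\le M_j\le\frac12e^{2t_j}$. The quantity $s$ of Lemma 9 satisfies $s(1)e^{t_{j+1}}\in[1,\frac32]$, and $s(q)=s(1)e^{2\ell_j(q)}\le2e^{-t_j/2}$ on $I_j$. The lemma therefore applies throughout $I_j$. With $\epsilon_j=2C_0e^{-t_j/2}$, it gives there
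$$\Big|\frac{\kappa_{j+1}}{2\kappa_j}-1\Big|\le\epsilon_j,\qquad\theta_{j+1}\le\tfrac45\theta_j+\epsilon_j,\qquad\chi_{j+1}\le\chi_0. \tag{14}$$
It also gives the claimed bound on $a_{j+1}(1)$. By (14), $\ell_{j+1}\ge\frac32\ell_j$ on $I_j$. At the left endpoint of $I_j$, either $q=\frac12$ or $\ell_{j+1}\ge3t_j/8>t_{j+1}/4$. Thus $I_{j+1}\subset I_j$, which closes the induction.

**The $N$ chains.** Put $J=\lceil\log N/\log1.05\rceil$. Chain $k$ keeps $t_j=t_0$ for $j\le7k$ and then multiplies $t_j$ by $1.05$ for $J$ rounds. Every chain ends at the same value $t\in[t_0N,2t_0N]$. Its dimension is at most $\exp(2\sum_jt_j)\le e^{CN}$. Mark the final channel of chain $k$ with a tilde and the subscript $k$.

For large $t_0$, the last $J$ errors $\epsilon_j$ sum to at most $\frac12$. They also decay doubly exponentially. So (14) gives, on $\tilde I_k$,
$$\tilde\theta_k\le C(\tfrac45)^J\le CN^{-4},\qquad 2^{J-1}\ell_{7k}\le\tilde\ell_k\le2^{J+1}\ell_{7k}. \tag{15}$$
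If $\frac12\in\tilde I_k$, then $t/4\ge2^{J-1}\ell_0(\frac12)$, which fails for large $N$. Hence $\tilde\ell_k=t/4$ at the left endpoint of $\tilde I_k$, and $\tilde\ell_k>t/4$ at all smaller $q>0$.

Chains $k$ and $k+1$ share their first $7k$ rounds. On $\tilde I_k\cap\tilde I_{k+1}$, (15) therefore gives
$$\tilde\ell_{k+1}\ge\tfrac14(\tfrac32)^7\tilde\ell_k\ge3\tilde\ell_k.$$
The left endpoint of $\tilde I_k$ cannot then lie in $\tilde I_{k+1}$, so $\tilde I_{k+1}\subset\tilde I_k$. We conclude that $\tilde\ell_{k+1}\ge\min\{3\tilde\ell_k,t/4\}$ on $(0,1]$.

**A final parity.** Let channel $k$ be the parity of $\nu$ copies of the final channel of chain $k$. By (10), $h_k=e^{-\nu\tilde\ell_k}$. Thus (2) holds once $\nu t_0\ge24$.

By (15), the interval $\tilde I_k$ contributes at most $C\sqrt\nu N^{-4}t$ to (3). Outside it, $h_k\le e^{-\nu t_0N/4}$. There, (10) and (13) give $\theta_k\kappa_k\le\sqrt\nu\,e^{C_1N}$, with $C_1$ independent of $\nu$. Fix an absolute $\nu$ with $\nu t_0/8\ge C_1+3$. Then (3) holds for large $N$, as do the bounds on dimension and strength. $\square$

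### B.4 Two half-turns give the rotation

*Proof of Lemma 5.* Write
$$A=\begin{pmatrix}E&c\\c^\top&r\end{pmatrix},\qquad r=1+\sum_k4^kh_k,\qquad\lambda_k=\frac{2^k\dot h_k}{2\sqrt r}\ge0.$$
The functions $\lambda_k$ do not depend on $\omega_1,\omega_2$. Since $r\ge4^kh_k$,
$$\int_0^q\lambda_k\le\sqrt{h_k(q)}\le1. \tag{16}$$
While $h_k\le\frac12$, (2) gives $h_{k+j}\le\max\{2^{-3^j},e^{-6N}\}$, and hence $r\le4^{k+1}$. Thus $\int_0^1\lambda_k\ge\frac14(\frac12-e^{-6N})\ge\frac1{10}$. Choose $\omega_i$ so that $\omega_i\sum_k\int_0^1\lambda_k=\pi$, with the sum taken over the $i$th half of the indices. These values lie in the stated range.

Factor $A=FF^\top$, where
$$F=\begin{pmatrix}E^{1/2}&0\\c^\top E^{-1/2}&\rho\end{pmatrix},\qquad\rho^2=r-c^\top E^{-1}c.$$
Then $\tilde U=F^{-1}U$ solves
$$\dot{\tilde U}=\Omega\tilde U+F^{-1}\zeta,\qquad\Omega=\tfrac12\big((F^{-1}\dot F)^\top-F^{-1}\dot F\big).$$
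The matrix $\Omega$ is skew. Its upper left block has norm $O(\operatorname{tr}\dot E)$, and its upper right column is
$$\frac1{2\rho}E^{-1/2}(\dot c-\dot EE^{-1}c).$$
Each of $\|E-I\|$, $\int_0^1\operatorname{tr}\dot E$ and $|c|^2/r$ is at most $\sum_k|u_k|^2=O(1/N)$. Also $\dot c/(2\sqrt r)=\sum_k\lambda_ku_k$, whose norm has integral at most $2\pi$. Therefore
$$\int_0^1\Big\|\Omega-\sum_k\lambda_k[u_k]\Big\|\,dq=O(1/N),\qquad\text{where }[u]=\begin{pmatrix}0&u\\-u^\top&0\end{pmatrix}.$$

Choose $q_*$ with $h_{N/2}(q_*)=\frac12$. By (2) and (16), $\sum_{k>N/2}\int_0^{q_*}\lambda_k=O(1)$. For $q\ge q_*$ we have $r\ge2^{N-1}$, so also $\sum_{k\le N/2}\int_{q_*}^1\lambda_k=O(1)$. Thus, up to $O(1/N)$ in $L^1(dq)$, the matrix $\Omega$ is a multiple of $[\mathbf n_1]$ before $q_*$ and a multiple of $[\mathbf n_2]$ afterwards, each with total angle $\pi$.

Skew generators have orthogonal propagators, and $e^{\pi[\mathbf n]}=\operatorname{diag}(I-2\mathbf n\mathbf n^\top,-1)$. Duhamel's formula gives
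$$|\tilde U(1)-\operatorname{diag}(O,1)\tilde U(0)|\le\frac CN|\tilde U(0)|+\int_0^1|F^{-1}\zeta|\,dq.$$
Conclude using $|F^{-1}\zeta|=|A^{-1/2}\zeta|$, $|\tilde U|\le|U|$ and $U^\flat=E^{1/2}\tilde U^\flat$. $\square$

### B.5 Realization on the cube

*Proof of Lemma 6.* **The prior.** Let $G$ be the $3\times N$ matrix with columns $v_k$. We have $v_2-v_1=(0,2)$, and $2v_k-v_{k+1}=(u_k,0)$ within each half. Hence $G$ has a right inverse of norm at most $CN$.

Let $P$ be the orthogonal projection onto $\ker G$. For $\tau\ge1$, let $x\in\mathbb R^N$ be centered Gaussian with precision $G^\top G+\tau^{-2}P$. Then $Gx\sim\mathcal N(0,I_3)$, $\|x\|_6\le CN\tau$ and $\|\tau^{-2}Px\|_2\le\sqrt N/\tau$.

For an integer $M\ge1$, put
$$\alpha_k=a_k(1),\qquad\beta_k=\tfrac12\sin\frac{2x_k}{\sqrt{M\alpha_k}},\qquad\bar x_k=\sqrt{M\alpha_k}\,\beta_k.$$
Given $x$, draw independent bits $b_{kj}$ with mean $\beta_k$, for $k\le N$ and $j\le M$. Pass each $b_{kj}$ independently through channel $k$, and let $X$ concatenate the outputs. Given $x$, the noisy blocks are independent with densities $(1+\beta_kw_k)p_k$.

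Write $w_{kj}$ and $\mathsf e_{kj}$ for the functions of channel $k$ evaluated on block $(k,j)$. Define
$$S_k=\frac1{a_k}\sqrt{\frac{\alpha_k}M}\sum_jw_{kj},\qquad\xi_k=\frac1{a_k}\sqrt{\frac{\alpha_k}M}\sum_j\mathsf e_{kj},\qquad U_q=GS.$$
Under the tilted density, $w_k^2$ and $\mathsf e_k^2$ keep their expectations, $w_k$ has mean $\beta_ka_k$, and $\mathsf e_k$ has mean zero. Therefore
$$\mathbb E[S_k\mid x]=\bar x_k,\qquad\operatorname{Var}(S_k\mid x)\le h_k,\qquad\|\xi_k\|_2=\theta_k\kappa_k\sqrt{h_k}. \tag{17}$$
At $q=0$, define $S$ using $\mathbb E[b\mid X]$ in each channel. The first two relations in (17) still hold. Since $y_q$ converges to an atom, $U_q(y_q)\to U_0(T)$ almost surely.

**Error convention.** Write $\phi\approx\phi'$ if
$$\|\phi-\phi'\|_2\le e^{CN}(\tau^{-1}+\tau^3M^{-1/2})$$
uniformly in $q\in(0,1]$, with $C$ independent of $\tau$ and $M$. This relation survives conditional expectation and multiplication by deterministic factors of size $e^{O(N)}$. Such factors include $G$, $\alpha_k^{-1}$, $a_k^{-1}$ and, by (13), $\kappa_k$.

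We have $\bar x\approx x$, because $|\bar x_k-x_k|\le|x_k|^3/(M\alpha_k)$. Computing means and variances given $x$, and using (13), also gives
$$\frac{\bar x_k}M\sum_jw_{kj}^2\approx a_kx_k,\qquad\frac{\bar x_k}M\sum_j\frac{|\nabla w_{kj}|^2}{1+\beta_kw_{kj}}\approx\kappa_ka_kx_k. \tag{18}$$

**The latent posterior.** Put $\hat x=\mathbb E[x\mid Y_q]$ and $H=\operatorname{diag}(h_k)$. Since $|\beta_k|\le\frac12$, Taylor expansion gives
$$\partial_{x_k}\sum_j\log(1+\beta_kw_{kj})=\frac{S_k}{h_k}-\frac{\bar x_k}{M\alpha_k}\sum_jw_{kj}^2+O\Big(\frac{x_k^2}{\alpha_k^{3/2}\sqrt M}\Big)\approx\frac{S_k-x_k}{h_k}.$$
The $x$-gradient of the joint log density has posterior mean zero. Hence
$$S-\hat x\approx H(G^\top G+\tau^{-2}P)\hat x\approx HG^\top G\hat x.$$
Applying $G$ and using $A=I+GHG^\top$ gives $U_q\approx AG\hat x$. Therefore
$$S-\hat x\approx HG^\top A^{-1}U_q. \tag{19}$$

**The flow.** The score of a mixture is the posterior average of the component scores. So, along (1), identity (5) for channel $k$ acquires one extra term:
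$$\dot w_{kj}=\tfrac12(\mathsf e_{kj}-\kappa_kw_{kj})-\tfrac12\,\mathbb E\Big[\frac{\beta_k|\nabla w_{kj}|^2}{1+\beta_kw_{kj}}\,\Big|\,Y_q=y_q\Big].$$
Sum over $j$, and use $\dot a_k=-\kappa_ka_k$ and (18). This gives
$$\dot S_k\approx\tfrac12\kappa_k(S_k-\hat x_k)+\tfrac12\xi_k.$$
Since $\kappa_kh_k=\dot h_k$, (19) shows that $U(q)=U_q(y_q)$ solves
$$\dot U=\tfrac12\dot AA^{-1}U+\zeta,\qquad\zeta\approx\tfrac12\sum_k\xi_kv_k.$$

Take $\tau=e^{C'N}$ and $M=\lceil\tau^8\rceil$, with $C'$ so large that every $\approx$ error is at most $1/N$. The total dimension is then $e^{O(N)}$.

The inequalities $A\succeq I$ and $A\succeq h_kv_kv_k^\top$ give $|A^{-1/2}v_k|\le\min\{2^{N+1},h_k^{-1/2}\}$. By (17) and (3),
$$\int_0^1\|A^{-1/2}\zeta\|_2\,dq\le2/N.$$
Also $\|U_0(T)\|_2=\|U_0(X)\|_2\le C$, by (17), $G\bar x\approx Gx$ and $h_k(0)\le e^{-6N}$. Lemma 5 now proves (ii). Part (i) follows from (17) with $V=(Gx)^\flat$ and $\bar V=(G\bar x)^\flat$, because $\sum_k|u_k|^2=O(1/N)$. $\square$

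### B.6 From rotations to routes

*Proof of Theorem 2.* Constants in this proof depend only on $K$. Equal marginals make $\Gamma$ a circulation on the complete directed graph with loops. Removing cycles one at a time writes it as a convex combination of at most $K^2$ uniform laws on the edges of simple cycles.

Choose $\mathbf n_1,\mathbf n_2$ at angle $\pi/K!$, so that $O$ is a rotation by $2\pi/K!$. Divide one sector of angle $2\pi/K!$ into subsectors in proportion to the cycle weights. If the subsector $\mathcal A$ belongs to the cycle $(a_0,\dots,a_{l-1})$, give $O^{-i}\mathcal A$ the color $a_{i\bmod l}$. This is consistent because $l$ divides $K!$. The resulting coloring $\mathsf c:\mathbb R^2\to[K]$ satisfies
$$(\mathsf c(V),\mathsf c(O^{-1}V))\sim\Gamma\qquad\text{for }V\sim\mathcal N(0,I_2).$$

Take the prior of Lemma 6 and set $R=\mathsf c\circ U_0^\flat$. The discontinuities of $\mathsf c$ and $\mathsf c\circ O^{-1}$ lie on at most $K^2K!$ lines. Let $\varrho$ be the distance from $V$ to these lines, so that $\mathbb P(\varrho\le t)\le Ct$.

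Put $\delta=N^{-1/2}$. By Lemma 6 and Chebyshev's inequality, outside an event of probability $O(\delta)$,
$$\varrho>4\delta,\qquad|\bar V-V|\le\delta,\qquad|U_1^\flat(Y_1)-OU_0^\flat(T)|\le\delta.$$
By Chebyshev's inequality given $x$, both $U_0^\flat(X)$ and $U_1^\flat(Y_1)$ are within $\varrho/2$ of $\bar V$, except with probability $\mathbb E\min\{1,C\delta^2/\varrho^2\}=O(\delta)$.

On the remaining event, $U_0^\flat(X)$, $U_1^\flat(Y_1)$ and $OU_0^\flat(T)$ all lie at distance less than $\varrho$ from $V$. Hence
$$R(X)=\mathsf c(U_1^\flat(Y_1))=\mathsf c(V),\qquad R(T)=\mathsf c(O^{-1}V).$$
Both the Bayes error and the total variation error are therefore $O(N^{-1/2})$.

For large $d$, choose the largest even $N$ with $e^{CN}\le d$ and pad with constant coordinates. This does not affect the original coordinates, since the flow of a product prior factorizes. Bounded $d$ is covered by enlarging $C_K$. $\square$

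*Proof of Corollary 3.* Theorem 1 gives the upper bound. For the lower bound, two equally weighted atoms can be placed to have Bayes error exactly $\varepsilon$. As $R(T)$ is an estimator based on $Y_Q$, it then errs with probability at least $\varepsilon$. This settles bounded $\min\{d,\log n\}$.

Otherwise put $d'=\lfloor\min\{d,\log n\}\rfloor-1$ and $\varepsilon'=C_2/\sqrt{\log d'}\le\frac12$. Apply Theorem 2 in dimension $d'$ with $\Gamma$ uniform on $\{(1,2),(2,1)\}$. The Bayes error is at most $\varepsilon'$, and the route changes with probability at least $\frac12$.

Append an independent coordinate that equals $z_0$ with probability $p=\min\{\frac12,\varepsilon/(2\varepsilon')\}$ and zero otherwise. Keep the old route in the first case, and assign route 1 in the second. The prior has at most $2^{d'+1}\le n$ atoms, and its flow factorizes.

As $z_0\to\infty$, the Bayes error of the new coordinate tends to zero. By Theorem 1, so does the probability that the flow changes it. For large $z_0$, the route therefore has Bayes error at most $p\varepsilon'+o(1)\le\varepsilon$ and changes with probability at least $p/4$. This is the claimed order. $\square$
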